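# Staircase Inclusion Certificates and the Exactness of Individual Convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

An inclusion certificate writes a point as a convex combination of points in the domain of some functions. Tawarmalani showed that shared certificates allow the domain to be reduced, and that they make individual convex envelopes yield the simultaneous convex hull. We turn these sufficient conditions into characterizations for families of functions that may be applied to arbitrary tuples of variables. Each variable is a vector ranging over an arbitrary compact set, and the functions are real-valued, bounded, and lower semicontinuous on products of these sets.

We show that the domains can be reduced to given closed subsets, for all collections drawn from the family, if and only if a mixture of product certificates proves it. Our main result is that individual envelopes yield the simultaneous hull of every such collection if and only if they all come from one staircase certificate. This certificate rounds each variable in $\mathbb R^d$ to at most $d+1$ ordered points using one common random number. Each envelope is then piecewise an affine function plus the Lovász extension of a submodular function of affine coordinates, although the pieces may be non-polyhedral and infinite in number. For finite domains, we show that staircases also explain every family whose hulls are obtained by matching marginal distributions. By a dichotomy of Thapper and Živný, optimization over the simultaneous hulls of any other finite rational family on a finite domain is NP-hard.

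## 1 Introduction

Global optimization solvers relax a nonconvex program one term at a time, replacing each inequality $z\ge f(x)$ with $z\ge\check f(x)$, where $\check f$ is the convex envelope of $f$. The result can be weaker than the convex hull of the joint epigraph. For example, consider $z_{ij}\ge x_ix_j$ for $1\le i<j\le3$ over $[0,1]^3$. The envelopes admit $z=0$ at $x=(\frac12,\frac12,\frac12)$, which violates the valid inequality $z_{12}+z_{13}+z_{23}\ge x_1+x_2+x_3-1$. With $-x_ix_j$ in place of $x_ix_j$, nothing is lost, no matter how many terms are used or where they are placed. We determine the families of functions that behave in the second way.

Tawarmalani [15] introduced inclusion certificates to study this question. His Theorem 2.1 removes from the domain all points that have a suitable certificate, and his Theorem 3.6 builds such certificates as product measures. His Corollary 3.9 shows that individual convexification is exact when the envelopes share a certificate. Related conditions for sums of functions with polyhedral envelopes appear in [11, 12, 14]. Shared certificates have been exhibited for submodular functions on a hypercube [10, 15, 16], for composite functions over products of simplices [5], and for $L^\natural$-convex functions [18]. Domain reduction has recently been extended to multilinear functions over axis-aligned regions [19]. These results treat classes that are given in advance, and do not say which other classes exist.

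A parallel literature on valued constraint satisfaction treats finite domains. It characterizes exactness of the basic linear programming relaxation by symmetric fractional polymorphisms [8], and shows that all other finite-valued problems are NP-hard [17]. When every unary function is available, the tractable families are those that are submodular on a chain [7, 9]. Further tractable families with a locally submodular structure are given in [6]. Continuous submodular functions are relaxed through their marginal distributions in [1].

This paper characterizes the certificates for families of bounded, lower semicontinuous functions of vector variables with compact domains. In Section 2.1, we show that the exclusion condition of [15] is necessary for domain reduction, and that mixtures of product certificates always suffice (Theorem 2.1). In Section 2.2, we prove a structural result that finds binary coordinates and submodular functions inside general convex sets (Proposition 2.2). In Section 3.1, we prove the main result: individual convexification is exact for all collections from a family if and only if one staircase certificate yields all the envelopes (Theorem 3.1). The same staircase identifies the smallest closed domains to which the family can be reduced. No finiteness, polyhedrality, or smoothness is assumed. In Section 3.2, we show that on finite domains staircases also govern the stronger relaxation that matches marginal distributions (Theorem 3.6). This extends the structural conclusion of [7, 9] from families containing all unary functions to families containing only the linear ones.

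Our results concern all collections drawn from a family, and, unlike [15], we do not allow infinite function values. We borrow from valued constraint satisfaction the idea of closing a family under sums and partial minimization [2], and that of orienting binary choices by excluding a max-cut interaction [9, 17].

## 2 Simultaneous Convex Extensions for Families of Functions

### 2.1 Theoretical Framework

We write $\operatorname{extr}(C)$ and $\operatorname{ri}(C)$ for the extreme points and the relative interior of a convex set $C$. Every variable has a *type* $\sigma$, which specifies a nonempty compact set $D_\sigma\subseteq\mathbb R^{d_\sigma}$ and $P_\sigma=\operatorname{conv}(D_\sigma)$. There may be any number of types. Given variables $x_1,\dots,x_n$, we denote the products of their sets by $D$ and $P$.

A *family* $\Gamma$ is a set of bounded, lower semicontinuous, real functions, each defined on a product of finitely many sets $D_\sigma$. A *term* is a function $h(x)=f(x_{i_1},\dots,x_{i_k})$, where $f\in\Gamma$ and the variables are distinct and have the right types. A *system* is a finite, possibly empty, vector $H=(h_1,\dots,h_m)$ of terms. For $X\subseteq D$, let
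$$S^X=\{(x,z)\mid x\in X,\ z\ge H(x)\}.$$
Hypographs are treated by placing $-f$ in $\Gamma$. A single vector of functions over a compact set, as in [15], corresponds to one type and functions of one vector variable.

An *inclusion certificate* for $x\in P$ is a random vector $Y$ with values in $D$ and $E[Y]=x$. For closed $X$, the set $\operatorname{conv}(S^X)$ is closed, being the sum of a compact set and $\{0\}\times\mathbb R^m_+$. It consists of the points $(x,z)$ such that $z\ge E[H(Y)]$ for some certificate with values in $X$, and finitely supported certificates suffice. The envelope $\check f(x)$ is the least value of $E[f(Y)]$ over certificates for $x$. It is bounded, convex, and lower semicontinuous. The envelope of a term is $\check f(x_{i_1},\dots,x_{i_k})$, and $\check H$ denotes the vector of these envelopes.

**Theorem 2.1.** *For each type, let $K_\sigma\subseteq D_\sigma$ be nonempty and closed, and let $K$ denote the corresponding product. The following are equivalent.*

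1. *Every system satisfies $\operatorname{conv}(S^D)=\operatorname{conv}(S^K)$.*
2. *For every system and every $x\in D\setminus K$, there is a finitely supported certificate $Y$ for $x$ that never equals $x$ and satisfies $E[H(Y)]\le H(x)$.*
3. *There is a random family of probability measures $\nu_t$ on $K_\sigma$, one for each $\sigma$ and $t\in D_\sigma$, such that for all $t$, all $f\in\Gamma$, and all $x$ in the domain of $f$,*
$$E\Big[\int y\,d\nu_t(y)\Big]=t,\qquad E\Big[\int f\,d(\nu_{x_1}\otimes\cdots\otimes\nu_{x_k})\Big]\le f(x).$$

*Proof.* That 2 implies 1 is the exclusion argument of [15, Theorem 2.1]. Indeed, $\operatorname{conv}(S^D)$ is generated by its extreme points and $\{0\}\times\mathbb R^m_+$. Each extreme point has the form $(x,H(x))$, and condition 2 forces $x\in K$. Conversely, 1 gives a certificate with values in $K$, which proves 2.

If 3 holds, draw the family $\nu$, and then draw each $Y_i$ independently from $\nu_{x_i}$. This certificate has values in $K$ and satisfies $E[H(Y)]\le H(x)$, so 1 holds.

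Now assume 1. The families $\nu$ form a compact product space, so the Radon probability measures on it are weakly compact. Each requirement in 3 defines a closed set of such measures, by lower semicontinuity. It therefore suffices to meet finitely many requirements, with an arbitrarily small error in the inequalities.

Let these requirements involve a finite set $T$ of points and a finite set $\Gamma'\subseteq\Gamma$. Create $N$ variables for each $t\in T$, and let $H$ list all terms from $\Gamma'$ in these variables. Apply 1 at the point where the variables created for $t$ equal $t$. We obtain a certificate $Y$ with values in $K$ that does not increase any term in expectation. Let $\nu_t$ be the empirical distribution of the $N$ components of $Y$ created for $t$. It has the required mean.

The integral of $f$ against $\nu_{x_1}\otimes\cdots\otimes\nu_{x_k}$ averages $f$ over $N^k$ choices of variables. All but a fraction $k^2/N$ of these choices use distinct variables, and each such choice has expectation at most $f(x)$. The error is thus at most $2k^2\|f\|_\infty/N$. □

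The last argument is the sampling proof of the finite de Finetti theorem [3]. The product certificates of [15, Theorem 3.6] correspond to deterministic $\nu$, and they do not suffice. For $|x_1-x_2|$ on $[0,1]^2$ and $K_\sigma=\{0,1\}$, independent rounding of $(\frac12,\frac12)$ increases the function. Rounding all variables with one uniform threshold does not.

### 2.2 Switches and Submodularity

A *staircase* on $X\subseteq\mathbb R^d$ is a map $\omega:[0,1)\to X$ that is constant on each of finitely many consecutive intervals $[\theta_{l-1},\theta_l)$, with affinely independent values on these intervals. It therefore has at most $d+1$ steps. Its *mean* is $\int_0^1\omega(\theta)\,d\theta$, and its *chain* is the set of its values, ordered by $\theta$. A function on a product of chains is submodular if $g(a\wedge b)+g(a\vee b)\le g(a)+g(b)$, with minima and maxima taken in each chain.

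We recall the Lovász extension [10, 16]. Let $\varphi$ be submodular on a sublattice $\Lambda$ of $\{0,1\}^M$, and let $y\in\operatorname{conv}(\Lambda)$. Let $\chi(y,\theta)$ be the indicator vector of $\{j\mid y_j>\theta\}$. Then $\chi(y,\theta)\in\Lambda$ for $\theta\in[0,1)$, and
$$\hat\varphi(y):=\int_0^1\varphi(\chi(y,\theta))\,d\theta=\min\{E[\varphi(Z)]\mid Z\in\Lambda,\ E[Z]=y\}.\tag{1}$$
To see this, take a minimizer with the largest $E[(\sum_jZ_j)^2]$. Uncrossing shows that it is supported on a chain, so it is distributed as $\chi(y,\theta)$.

Let $\mathcal C$ be a collection of nonempty compact convex sets that contains the nonempty faces of its members. Let $\mathcal H$ be a class of bounded real functions, each defined on a product $\prod_{i}\operatorname{extr}(C_i)$ with $C_i\in\mathcal C$. We call a function on such a product affine if it is the restriction of an affine function.

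A *switch* on $C$ is an affine function $s$ with $s(\operatorname{extr}(C))=\{0,1\}$. Each $C$ has finitely many switches, since a switch is determined by its values on an affine basis chosen from $\operatorname{extr}(C)$. We assume the following.

- **(H1)** $\mathcal H$ contains the affine functions. It is closed under nonnegative combinations, permuting variables, adding dummy variables, restricting a variable to a face, and taking the infimum over a variable.
- **(H2)** Every function of one variable in $\mathcal H$ is affine.
- **(H3)** There is no switch $s$ such that $(a,a')\mapsto s(a)s(a')$ belongs to $\mathcal H$.

By (H1), a variable may also be fixed at an extreme point.

**Proposition 2.2.** *Assume (H1)–(H3). For each $C\in\mathcal C$, there is an affine map $L_C$ that sends $\operatorname{extr}(C)$ to binary vectors, and for each $t\in C$ there is a staircase $\omega_C(t,\cdot)$ on $\operatorname{extr}(C)$ with mean $t$, with the following properties. Let $g\in\mathcal H$ be defined on $\prod_i\operatorname{extr}(C_i)$. Write $L(x)=(L_{C_i}(x_i))_i$ and $\omega(x,\theta)=(\omega_{C_i}(x_i,\theta))_i$.*

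1. *The set $\Lambda=L(\prod_i\operatorname{extr}(C_i))$ is a lattice, and $g=A+\varphi\circ L$, where $A$ is affine and $\varphi$ is submodular on $\Lambda$.*
2. *For $x\in\prod_iC_i$, the least value of $E[g(Y)]$ over finitely supported $Y\in\prod_i\operatorname{extr}(C_i)$ with mean $x$ is*
$$A(x)+\hat\varphi(L(x))=\int_0^1g(\omega(x,\theta))\,d\theta.$$
3. *The function $g$ is submodular on the product of the chains of the $\omega_{C_i}(x_i,\cdot)$.*

*Proof.* First, we define $L_C$. For switches $s$ on $C$ and $s'$ on $C'$, write $s\sim s'$ if $|s(a)-s'(a')|$ belongs to $\mathcal H$. Since $|s-s'|=s+s'-2ss'$, this is equivalent to $-s(a)s'(a')\in\mathcal H$. The relation is symmetric, and $s\sim s'$ implies $1-s\sim1-s'$. It is transitive because
$$\inf_{a'}\big(|s(a)-s'(a')|+|s'(a')-s''(a'')|\big)=|s(a)-s''(a'')|.$$
Hence $\sim$ is an equivalence relation on the switches with $s\sim s$, which we call *linked*.

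By (H3), $s\sim1-s$ never holds. So complementation arranges the equivalence classes in pairs. Choose one class from each pair, and call its members *positive*. Let $L_C$ be the vector, possibly empty, of positive switches on $C$.

Second, we show that for every $g\in\mathcal H$, the set $\Lambda$ is a lattice and
$$\varphi_g(y)=\inf\{g(a)\mid L(a)=y\}\quad\text{is submodular on }\Lambda.\tag{2}$$
Let $s_1,\dots,s_M$ be the components of $L$. For $y\in\{0,1\}^M$, define
$$\psi_N(y)=\inf_a\{g(a)+N\|L(a)-y\|_1\}.$$
Since each $s_j$ is linked, $\psi_N(s_1(b_1),\dots,s_M(b_M))$ belongs to $\mathcal H$ as a function of new variables $b_j$.

Suppose that $\psi_N$ is not submodular. Then submodularity fails on a two-dimensional face of the cube. Fixing all but two of the $b_j$ gives a member $c\,s_i(b_i)s_j(b_j)+\text{affine}$ of $\mathcal H$ with $c>0$. Thus $s_i\sim1-s_j$, which is impossible for two positive switches. So $\psi_N$ is submodular. For large $N$, it equals $\varphi_g$ on $\Lambda$, and it tends to infinity with $N$ outside $\Lambda$. This proves (2).

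Third, we study a function $h\in\mathcal H$ of two variables, defined on $\operatorname{extr}(C)\times\operatorname{extr}(C')$. We begin with an observation about any $g\in\mathcal H$. By (H2), $g$ is affine in each variable when the others are fixed. Choose an affine basis from each $\operatorname{extr}(C_i)$, and let $\tilde g$ be the multi-affine function that interpolates $g$ on the product of these bases. Replacing one coordinate at a time shows that $g=\tilde g$ on $\prod_i\operatorname{extr}(C_i)$.

Translate $C$ and $C'$ so that both contain $0$, and let $V$ and $V'$ be their linear spans. After subtracting an affine function, we may assume that $h(a,a')=-\langle a,Ba'\rangle$ for a linear map $B:V'\to V$. We claim that $BC'$ is a polytope.

Let $\delta$ be the support function of $C$ on $V$. For each $p\in V$, (H1) and (H2) show that
$$a'\mapsto\inf_a\{h(a,a')-\langle a,p\rangle\}=-\delta(p+Ba')$$
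is affine on $\operatorname{extr}(C')$. Expanding $a'$ in an affine basis, we see that all the translates $\delta(\cdot+Ba')$, $a'\in\operatorname{extr}(C')$, lie in one finite-dimensional space $W$ of continuous functions. Such a space is closed under pointwise limits.

Suppose that $B\operatorname{extr}(C')$ is infinite. Then it contains a sequence $b_N\to b$ with $b_N\ne b$ and $(b_N-b)/\|b_N-b\|\to w$. The functions $\big(\delta(\cdot+b_N)-\delta(\cdot+b)\big)/\|b_N-b\|$ belong to $W$. Since $\delta$ is convex and Lipschitz, they converge pointwise to the directional derivative $\delta'(\cdot+b;w)$, which must therefore be continuous. However, for $\epsilon>0$,
$$\delta'(\epsilon w;w)=\delta(w),\qquad\delta'(-\epsilon w;w)=-\delta(-w).$$
Continuity at $0$ forces $\langle w,\cdot\rangle$ to be constant on $C$. This is impossible for a unit vector $w\in V$, and the claim follows.

Fourth, let $V_0\subseteq V$ be the kernel of the linear part of $L_C$. We show that
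$$\langle v,Ba'\rangle=0\quad\text{for all }v\in V_0,\ a'\in V'.\tag{3}$$
The edge directions of $BC'$ span $BV'$. So consider an edge $[b,b+q]$, and let $\kappa(a)=\langle a,q\rangle$, which is not constant on $C$. It suffices to show that $\kappa$ is an affine combination of positive switches.

The points of $C'$ that $B$ maps into this edge form a face $C''$. On it, $Ba'=b+\rho(a')q$, where $\rho$ is affine with range $[0,1]$. Hence $-\kappa(a)\rho(a')\in\mathcal H$. For each real $r$, the function
$$\inf_{a'}\{-(\kappa(a)-r)\rho(a')\}=-(\kappa(a)-r)^+$$
is affine on $\operatorname{extr}(C)$ by (H2). Taking right derivatives in $r$ shows that the indicator $s_r$ of $\{\kappa>r\}$ is affine there as well. Since there are finitely many switches, $\kappa$ takes finitely many values on $\operatorname{extr}(C)$, and it is an affine combination of the $s_r$.

The same argument applies to $\rho$ after an affine normalization of $\kappa$. In particular, the indicator of $\{0<\rho<1\}$ is affine on $\operatorname{extr}(C'')$. Restricting to the face on which it vanishes, we may assume that $\rho$ is a switch.

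Let $r$ lie strictly between two consecutive values of $\kappa$, and put $\eta=\min_a|\kappa(a)-r|>0$. Then $\mathcal H$ contains
$$e(a,a')=(\kappa(a)-r)^+-(\kappa(a)-r)\rho(a')=|\kappa(a)-r|\,|s_r(a)-\rho(a')|.$$
It also contains, in turn,
$$\inf_a\{e(a,a')+e(a,a'')\}=\eta\,|\rho(a')-\rho(a'')|$$
and
$$\inf_{a'}\{e(a,a')/\eta+|\rho(a')-\rho(a'')|\}=|s_r(a)-\rho(a'')|.$$
Thus $s_r\sim\rho$, so $s_r$ is linked, and either $s_r$ or $1-s_r$ is positive. This proves (3).

Fifth, we prove part 1. Let $v$ be a direction of $\operatorname{aff}(C_i)$ along which $L_{C_i}$ is constant. The derivative of $\tilde g$ along $v$ is a multi-affine function of the other variables. By (3), its value at a tuple of extreme points does not change when one of them is replaced. It is therefore a constant $c_i(v)$, which is linear in $v$. Extend each $c_i$ to a linear function, and let $A(x)=\sum_ic_i(x_i)$. Then $\tilde g-A$ depends only on $L(x)$. Part 1 follows by applying (2) to $g-A$.

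Finally, we construct the staircases. Let $t\in C$, and let $\chi(L_C(t),\cdot)$ take the values $v^1,\dots,v^r$ on intervals of lengths $\lambda_1,\dots,\lambda_r$. Each set $C^j=\{y\in C\mid L_C(y)=v^j\}$ is a nonempty face of $C$. Write $t=E[Y]$ with $Y\in\operatorname{extr}(C)$ finitely supported. For every linear function $p$, (1) and (2) give
$$\sum_j\lambda_j\min_{C^j}p=\hat\varphi_p(L_C(t))\le E[\varphi_p(L_C(Y))]\le E[p(Y)]=p(t).$$
By separation, $t\in\sum_j\lambda_jC^j$. Carathéodory's theorem now writes $t$ as a convex combination, with positive weights, of affinely independent extreme points of the faces $C^j$. Since the $v^j$ form a chain, we can list these points so that $L_C$ is nonincreasing. This defines $\omega_C(t,\cdot)$.

Each component of $L_C(\omega_C(t,\cdot))$ is binary, nonincreasing, and right-continuous, and its integral is the same component of $L_C(t)$. Hence $L(\omega(x,\theta))=\chi(L(x),\theta)$. Part 2 follows from part 1 and (1). Part 3 follows from part 1, because $A$ is separable and $L_C$ is monotone along each chain. □

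The intuition is that (H2) leaves very little room for two variables to interact. They can do so only through finitely many binary features, even when $C$ has a continuum of extreme points. Condition (H3) then allows these features to be oriented consistently.

## 3 Individual Convexification and Staircase Certificates

### 3.1 Compact Domains

We call $\Gamma$ *exact* if every system satisfies
$$\operatorname{conv}(S^D)=\{(x,z)\mid x\in P,\ z\ge\check H(x)\}.$$

**Theorem 3.1.** *Let $\Gamma$ be a family of bounded, lower semicontinuous, real functions on products of compact sets. The following are equivalent.*

1. *$\Gamma$ is exact.*
2. *For every system and every $x\in P$, some certificate $Y$ for $x$ satisfies $E[H(Y)]=\check H(x)$.*
3. *For every type $\sigma$ and every $t\in P_\sigma$, there is a staircase $\omega(t,\cdot)$ on $D_\sigma$ with mean $t$ such that, for all $f\in\Gamma$ and all $x$,*
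$$\check f(x)=\int_0^1f\big(\omega(x_1,\theta),\dots,\omega(x_k,\theta)\big)\,d\theta.\tag{4}$$

*When these conditions hold, the staircases can be chosen with the following further properties.*

*(a) Every $f\in\Gamma$ is submodular on every product of their chains of the appropriate types.*

*(b) Each $P_\sigma$ is partitioned into the relative interiors of compact convex sets $C$. Each $C$ has an affine map $L_C$ that sends its extreme points to binary vectors. On every product of these sets, $\check f=A+\hat\varphi\circ L$, with $A$ affine and $\varphi$ submodular.*

*(c) Let $K_\sigma$ be the set of values taken by the staircases of type $\sigma$. The closures of the $K_\sigma$ are the smallest closed sets that satisfy the conditions of Theorem 2.1.*

That 2 implies 1 is Corollary 3.9 of [15], and its converse is elementary. The content of the theorem is that 2 implies 3 and (a)–(c). We prepare the proof with two lemmas, neither of which assumes exactness.

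Let $\mathcal G_0$ consist of the functions on products of sets $P_\sigma$ that have the form
$$g(x)=\min_y\Big\{A(x,y)+\sum_j\alpha_j\check h_j(x,y)\Big\}.\tag{5}$$
Here $y$ is a possibly empty tuple of variables ranging over their sets $P_\sigma$, $A$ is affine, $\alpha_j\ge0$, and the $h_j$ are terms. Let $\mathcal G$ be the uniform closure of $\mathcal G_0$. Its members are bounded, convex, and lower semicontinuous. It is closed under nonnegative combinations, permuting or adding variables, partial minimization, and uniform limits.

Call a subset of a product $P$ *accessible* if it is the last set in a sequence $P=X_0\supseteq X_1\supseteq\dots\supseteq X_r$ where, for some $g_j\in\mathcal G$,
$$g_j\ge0\text{ on }X_{j-1},\qquad X_j=\{x\in X_{j-1}\mid g_j(x)=0\}.$$
Accessible sets are compact and convex. Concatenating sequences shows that products of accessible sets are accessible.

**Lemma 3.2.** *For every $x$ in a product $P$, there is a largest convex set $F(x)\subseteq P$ such that $x\in\operatorname{ri}F(x)$ and every member of $\mathcal G$ is affine on $F(x)$. We call it the cell of $x$. It is accessible, and for some $g\in\mathcal G$ it is the projection of a face of the epigraph of $g$ that lies in the graph of $g$. If $y\in F(x)$, then $F(y)$ is the face of $F(x)$ that contains $y$ in its relative interior.*

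*Proof.* For $g\in\mathcal G$, consider the face of its epigraph that contains $(x,g(x))$ in its relative interior. This face is closed and lies in the graph of $g$. Its projection $F_g(x)$ is the largest convex set that has $x$ in its relative interior and on which $g$ is affine; see Theorems 18.1 and 18.2 in [13].

Let $F(x)=\bigcap_gF_g(x)$. By the Lindelöf property, countably many functions $g_j$ give the same intersection. Put $g=\sum_j2^{-j}g_j/(1+\|g_j\|_\infty)\in\mathcal G$. If a sum of convex functions is affine on a convex set, then so is each summand. Hence $F_g(x)\subseteq F_{g_j}(x)$ for all $j$, and $F(x)=F_g(x)$. This proves the maximality of $F(x)$.

Suppose that $y$ is in the relative interior of a face $F'$ of $F(x)$. Then $F(y)\subseteq F_g(y)=F'$. Also $F'\subseteq F(y)$, since every member of $\mathcal G$ is affine on $F'$.

It remains to show accessibility. Start from $P$, and intersect with proper supporting hyperplanes at $x$ until $x$ is a relative interior point. On the resulting set, $g$ has an affine minorant $A$ that is exact at $x$. Pass to the zero set of $g-A$, and again intersect with supporting hyperplanes until $x$ is a relative interior point. Each step retains $F(x)$, because $x\in\operatorname{ri}F(x)$. Since $g$ is affine on the final set, that set equals $F_g(x)$. □

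**Lemma 3.3.** *Let $X$ be an accessible set of points $(t,y)$, where $t$ is a single variable, and let $(t^0,y^0)\in X$. For every $g\in\mathcal G$, the function $v(t)=\inf\{g(t,y)\mid(t,y)\in X\}$ is finite and affine on $F(t^0)$.*

*Proof.* We use induction on the length $r$ of the sequence defining $X$. If $r=0$, then $v\in\mathcal G$. Otherwise, the functions
$$v_N(t)=\min\{g(t,y)+Ng_r(t,y)\mid(t,y)\in X_{r-1}\}$$
are finite and affine on $F(t^0)$ by the induction hypothesis. They are nondecreasing in $N$, and $v_N(t^0)\le g(t^0,y^0)$.

The affine functions $v_N-v_0$ are thus nonnegative on $F(t^0)$ and bounded at one of its relative interior points. So they are bounded throughout $F(t^0)$, and $v_N$ converges to a finite affine function $v_\infty\le v$.

For fixed $t\in F(t^0)$, minimizers $y_N$ satisfy $g_r(t,y_N)\to0$. By compactness and lower semicontinuity, a cluster point $y$ satisfies $(t,y)\in X$ and $g(t,y)\le v_\infty(t)$. Hence $v=v_\infty$. □

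Finite function values are essential in this lemma, since they allow constraints to be replaced by penalties.

*Proof of Theorem 3.1.* Conditions 1 and 2 both say that $(x,\check H(x))\in\operatorname{conv}(S^D)$ for all $x\in P$. Condition 3 implies 2 on taking $Y_i=\omega(x_i,\theta)$ with $\theta$ uniform. We now construct the staircases.

Let $\mathcal C$ be the collection of cells in the sets $P_\sigma$, with cells of different types regarded as distinct. Define
$$K_\sigma=\{t\in P_\sigma\mid F(t)=\{t\}\}.$$
By Lemma 3.2, the relative interiors of these cells partition $P_\sigma$, faces of cells are cells, and $\operatorname{extr}(C)=C\cap K_\sigma$ for each cell $C\subseteq P_\sigma$.

First, we establish a rounding property.

**(R)** *If $C_i\in\mathcal C$ and $x\in\prod_iC_i$, then there is a finitely supported $Y\in\prod_i\operatorname{extr}(C_i)$ with mean $x$ such that $E[g(Y)]=g(x)$ for all $g\in\mathcal G$.*

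Every member of $\mathcal G$ that depends only on $x_i$ is affine on the $i$th projection of $F(x)$, and this projection has $x_i$ in its relative interior. Therefore,
$$F(x)\subseteq\prod_iF(x_i)\subseteq\prod_iC_i.\tag{6}$$
If $y$ is an extreme point of $F(x)$, then $\{y\}$ is a cell and is accessible. Lemma 3.3 with $X=\{y\}$ shows that $F(y_i)=\{y_i\}$, so $y_i\in\operatorname{extr}(C_i)$. Writing $x$ as a convex combination of extreme points of $F(x)$ proves (R).

Second, we apply Proposition 2.2. Let $\mathcal H$ consist of the functions
$$a\mapsto\min\Big\{g(a,y)\ \Big|\ y\in\prod_lC'_l\Big\},\qquad a\in\prod_i\operatorname{extr}(C_i),$$
where $g\in\mathcal G$, $C_i,C_l'\in\mathcal C$, and $y$ may be empty. The rounding in (R) leaves extreme coordinates fixed. So, when the other $a_i$ are extreme, the infimum over $a_n\in\operatorname{extr}(C_n)$ equals the minimum over $C_n$. The remaining parts of (H1) are immediate. Condition (H2) is Lemma 3.3 with $X=P_\sigma\times\prod_lC_l'$.

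Suppose that (H3) fails for a switch $s$ on $C$. Then the indicator of $\{s(a)=s(a')\}$ equals $\min_yg(a,a',y)$ on $\operatorname{extr}(C)^2$ for some $g\in\mathcal G$. Let $t$ be the midpoint of two extreme points on which $s$ differs. By convexity, $g(t,t,y)\le0$ for some $y\in\prod_lC'_l$. The function
$$g(x_1,x_2,y^1)+g(x_2,x_3,y^2)+g(x_1,x_3,y^3)$$
is then nonpositive at $(t,t,t,y,y,y)$. It is at least $1$ whenever $x_1,x_2,x_3$ are extreme points of $C$, because two of them have the same value of $s$. This contradicts (R), so (H3) holds.

By (R) and Jensen's inequality, $g(x)$ is the least value of $E[g(Y)]$ over finitely supported $Y\in\prod_i\operatorname{extr}(C_i)$ with mean $x$. Proposition 2.2 therefore gives, for $g\in\mathcal G$ and $x\in\prod_iC_i$,
$$g(x)=A(x)+\hat\varphi(L(x))=\int_0^1g\big(\omega_{C_1}(x_1,\theta),\dots,\omega_{C_n}(x_n,\theta)\big)\,d\theta.\tag{7}$$
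Define $\omega(t,\cdot)=\omega_{F(t)}(t,\cdot)$. The values of these staircases are exactly the points of the sets $K_\sigma$.

Third, we use condition 2 to show that
$$K_\sigma\subseteq D_\sigma,\qquad f=\check f\text{ on products of the sets }K_\sigma.\tag{8}$$
Let $x$ be a tuple of points from these sets, and let $f\in\Gamma$ have matching types. For the first assertion, $f$ is simply omitted below. By (6) and Lemma 3.2, $(x,g(x))$ is an extreme point of the epigraph of some $g\in\mathcal G$.

Choose $g_N\in\mathcal G_0$ with $\|g_N-g\|_\infty\le1/N$, and let $y^N$ attain the minimum in (5) for $g_N(x)$. Apply condition 2 at $(x,y^N)$ to the system formed by $f(x)$ and the terms of $g_N$. Let $Y_N$ be the $x$-part of the resulting certificate. Since $\check h_j\le h_j$ on $D$,
$$E[Y_N]=x,\qquad E[g_N(Y_N)]\le g_N(x),\qquad E[f(Y_N)]=\check f(x).$$
A subsequence converges in distribution to some $Y\in D$. By lower semicontinuity, $E[Y]=x$, $E[g(Y)]\le g(x)$, and $E[f(Y)]\le\check f(x)$.

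By Jensen's inequality, the extreme point $(x,g(x))$ is the mean of $(Y,g(Y))$. Hence $Y=x$ almost surely. It follows that $x\in D$ and $f(x)\le\check f(x)$, which proves (8).

Finally, (7) with $g=\check f$, together with (8), gives (4) and (b). Part 3 of Proposition 2.2 and (8) give (a). By (4), the closures of the $K_\sigma$ satisfy condition 1 of Theorem 2.1. If other closed sets $K'_\sigma$ satisfy it, then the certificates in the third step can be chosen with values in $K'$. That step then yields $K_\sigma\subseteq K'_\sigma$, which proves (c). □

Thus, in an exact family, each variable can be rounded without regard to the system in which it occurs or to the values of the other variables. The certificate for a point is obtained by merging the breakpoints of $n$ staircases.

The hypothesis that all systems are exact cannot be replaced by exactness of one system. Let $f$ vanish at the three unit vectors of $\{0,1\}^3$ and equal $1$ elsewhere. The system consisting of $f$ alone is trivially exact. At $(\frac13,\frac13,\frac13)$, the only optimal certificate is uniform on the unit vectors. No staircases produce it, because three initial or final subintervals of $[0,1)$ of length $\frac13$ cannot be disjoint.

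**Example 3.4.** Let $B$ be a compact convex set and $D_\sigma=\{(0,0)\}\cup(\{1\}\times B)$. A variable $(\lambda,w)$ then consists of an indicator and the continuous vector it controls. Let $\Gamma$ consist of the functions
$$\varphi(\lambda_1,\dots,\lambda_k)+\sum_{i:\lambda_i=1}g_i(w_i),$$
where $\varphi$ is submodular and each $g_i$ is continuous and convex.

The staircase that equals $(1,w/\lambda)$ for $\theta<\lambda$, and $(0,0)$ afterwards, gives the integral $\hat\varphi(\lambda)+\sum_i\lambda_ig_i(w_i/\lambda_i)$. This function is convex and agrees with the original on $D$, so it is the envelope, and $\Gamma$ is exact. We recover the perspective formulation [4] combined with submodular fixed costs.

If $B$ is a disk, the non-singleton cells are the segments joining the origin to $\{1\}\times B$, and there is a continuum of them. If only linear $g_i$ are allowed, the whole cone $P_\sigma$ is a single non-polyhedral cell, with the switch $\lambda$. So the cells in Theorem 3.1 need be neither finite in number nor polyhedral. □

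**Remark 3.5.** Suppose there is one type and $D_\sigma$ is the vertex set of a simplex. The staircase of the barycenter visits every vertex. By (a), every function in an exact family is submodular for one total order of the vertices. This recovers the structure found in [7, 9]. It also shows that, up to reordering vertices, the submodularity used for simultaneous convexification in [5] is necessary when all placements are allowed. □

### 3.2 Finite Domains and Tractable Convex Hulls

Individual envelopes force different terms to agree only on the mean of each variable. On a finite domain, one can make them agree on its entire distribution. This is a stronger relaxation. For example, $t^2$ and $-tt'$ on $\{0,1,2\}$ do not form an exact family: at $t=t'=1$, the first requires a constant certificate and the second requires the values $0$ and $2$. Both functions are submodular, so matching distributions is exact for them [1]. We now show that the stronger relaxation is still governed by staircases.

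Assume that there is one type, with a finite domain $D_0\subseteq\mathbb R^d$. As is customary in valued constraint satisfaction, terms may now repeat a variable. Let $\Delta$ be the set of probability distributions on $D_0$. For a function $f$ on $D_0^k$, let
$$\bar f(\mu_1,\dots,\mu_k)=\min\{E[f(Y)]\mid Y_i\text{ has distribution }\mu_i\}.$$
For a term $h=f(x_{i_1},\dots,x_{i_k})$, put $\bar h(\mu)=\bar f(\mu_{i_1},\dots,\mu_{i_k})$. The *marginal relaxation* of a system is
$$R=\{(x,z)\mid\text{there are }\mu_i\in\Delta\text{ with means }x_i\text{ such that }z\ge\bar H(\mu)\}.$$
It contains $\operatorname{conv}(S^D)$. An *ordered rounding* is a staircase on $D_0$, viewed as the vertex set of the simplex $\Delta$. In other words, it is a step function that takes each of its values on a single interval.

**Theorem 3.6.** *Let $\Gamma$ be a family of real functions on powers of a finite set $D_0\subseteq\mathbb R^d$. The following are equivalent.*

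1. *Every system satisfies $R=\operatorname{conv}(S^D)$.*
2. *For every $\mu\in\Delta$, there is an ordered rounding $\omega(\mu,\cdot)$ with the same mean as $\mu$ such that, for all $f\in\Gamma$ and all $\mu_1,\dots,\mu_k\in\Delta$,*
$$\int_0^1f\big(\omega(\mu_1,\theta),\dots,\omega(\mu_k,\theta)\big)\,d\theta\le\bar f(\mu_1,\dots,\mu_k).\tag{9}$$

*In this case, the roundings can be chosen so that every $f\in\Gamma$ is submodular on every product of their chains.*

*Proof.* If 2 holds, then $Y_i=\omega(\mu_i,\theta)$ certifies that every point of $R$ lies in $\operatorname{conv}(S^D)$. Assume 1.

Call an affine function plus a nonnegative combination of terms an *objective*. Let $\mathcal E$ be the closure of the class of functions $\min_yG(x,y)$ on powers of $D_0$, where $G$ is an objective. This class is closed under nonnegative combinations and partial minimization. Its functions of one variable form a closed convex cone $U\subseteq\mathbb R^{D_0}$ that contains the affine functions. Because $D_0$ is finite, adding a large multiple of $u-\min u$ shows that $\mathcal E$ is also closed under minimizing a variable over $\arg\min u$, for any $u\in U$.

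If $g_1,\dots,g_m\in\mathcal E$ are applied to tuples of variables, then for all distributions $\mu$ of these variables,
$$\min\sum_jg_j\le\sum_j\bar g_j(\mu).\tag{10}$$
To see this when $g_j=\min_yG_j$, extend an optimal coupling for $g_j$ by minimizers $y$. Give the auxiliary variables the resulting distributions, and apply condition 1 to $\sum_jG_j$. The general case follows by continuity.

First, we reduce the domain. Let $K_0$ be the set of points that are the unique minimizer of some $u\in U$. Every $g\in\mathcal E$ has a minimizer with all coordinates in $K_0$. Indeed, a small generic linear perturbation makes one of its minimizers unique, and we can then minimize out all variables but one. Comparing support functions gives $\operatorname{conv}(S^D)=\operatorname{conv}(S^K)$ for every system, where $K$ is the corresponding power of $K_0$. Also, fixing all variables but one of $g\in\mathcal E$ at points of $K_0$ gives a member of $U$.

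Second, we apply Proposition 2.2. Let $\iota$ be the map on $D_0$ whose components form a basis of the span of $U$. It is injective, and the original coordinates are linear functions of it. Call $X\subseteq D_0$ *good* if $X=\arg\min u$ for some $u\in\operatorname{ri}U$. Let $\mathcal C$ consist of the polytopes $\operatorname{conv}\iota(X)$ with $X$ good.

For such $u$, and any $w$ in the span of $U$, we have $u+\epsilon w\in\operatorname{ri}U$ for small $\epsilon>0$. It follows that $w$ agrees on $X$ with a member of $U$, and that faces of members of $\mathcal C$ belong to $\mathcal C$. It also follows that the vertices of $\operatorname{conv}\iota(X)$ are the images of points of $K_0$. Conversely, each point of $X\cap K_0$ uniquely minimizes a linear function of $\iota$, so it gives a vertex. We identify the vertices with $X\cap K_0$.

Let $\mathcal H$ consist of the restrictions of members of $\mathcal E$ to products of these vertex sets. Members of $U$ are linear in $\iota$, so (H2) holds. For the same reason, when the other variables lie in $K_0$, minimizing over $X\cap K_0$ is the same as minimizing over $X$. Together with the preceding paragraph, this gives (H1).

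Suppose that (H3) fails. Then some $g\in\mathcal E$ agrees on $(X\cap K_0)^2$ with the indicator of $\{s(a)=s(a')\}$, for a switch $s$. Let $u\in U$ be nonnegative with zero set $X$, and consider
$$g(x_1,x_2)+g(x_2,x_3)+g(x_1,x_3)+N\sum_{i=1}^3u(x_i).$$
For large $N$, it has a minimizer in $(X\cap K_0)^3$, so its minimum is at least $1$. Give each variable the uniform distribution on two vertices on which $s$ differs. The right side of (10) is then at most $0$, a contradiction. Hence Proposition 2.2 applies.

Third, we move the distributions onto good sets. Fix finite sets $T\subseteq\Delta$ and $\Gamma'\subseteq\Gamma$, and fix $u_0\in\operatorname{ri}U$. Create one variable for each $\mu\in T$, to which we assign the distribution $\mu$. Let $H$ list all terms from $\Gamma'$ in these variables, and let $\bar H$ denote their relaxed values. Consider the following linear program over distributions of $Y\in K_0^T$:
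$$\min\Big\{\sum_{\mu\in T}E[u_0(Y_\mu)]\ \Big|\ E[Y_\mu]=\text{mean of }\mu\ \text{ for all }\mu\in T,\quad E[H(Y)]\le\bar H\Big\}.$$
It is feasible by condition 1 and the first step.

By linear programming duality, an optimal $Y$ is supported on the minimizers over $K_0^T$ of $\sum_\mu u_0(y_\mu)+G(y)$, for some objective $G$. By the first step, these are also minimizers over $D_0^T$. Minimizing out all variables but $y_\mu$ shows that $Y_\mu$ takes its values among the minimizers of $u_0+u'$, for some $u'\in U$. Since $u_0+u'\in\operatorname{ri}U$, these minimizers form a good set $X_\mu$.

Let $\omega(\mu,\cdot)$ be the staircase that Proposition 2.2 assigns to the point $E[\iota(Y_\mu)]$ of $\operatorname{conv}\iota(X_\mu)$. It is an ordered rounding with the same mean as $\mu$. For $f\in\Gamma'$ and $\mu_1,\dots,\mu_k\in T$, part 2 of the proposition gives
$$\int_0^1f\big(\omega(\mu_1,\theta),\dots,\omega(\mu_k,\theta)\big)\,d\theta\le E[f(Y_{\mu_1},\dots,Y_{\mu_k})]\le\bar f(\mu_1,\dots,\mu_k).$$
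Part 3 gives submodularity on the product of the chains.

Finally, an ordered rounding is specified by an ordering of $D_0$ and a vector of nonnegative weights that sum to one. These data form a compact set. The conditions on means and the inequalities (9) are closed. So is submodularity on the chains, because for fixed orderings the supports can only shrink in a limit. We have met any finite number of these conditions, so Tychonoff's theorem completes the proof. □

**Corollary 3.7.** *Let $D_0\subseteq\mathbb Q^d$ be finite, and let $\Gamma$ be a finite family of rational-valued functions. Terms may repeat variables. If ordered roundings as in Theorem 3.6 exist, then $\operatorname{conv}(S^D)$ has a linear extended formulation of size linear in the numbers of variables and terms. Otherwise, it is NP-hard to minimize a linear function over $\operatorname{conv}(S^D)$, given the system as input.*

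*Proof.* In the first case, $R$ provides the formulation. For the second, we use the following theorem of Thapper and Živný [17]; see also [7, 8]. For a finite set of rational-valued functions on a finite domain, either minimizing their sums is NP-hard, or the basic linear programming relaxation gives the optimal value of every instance.

Apply this theorem to $\Gamma$ together with the coordinate functions and their negatives. The basic relaxation of an instance minimizes the corresponding linear function over $R$. If it is always exact, then $R$ and $\operatorname{conv}(S^D)$ have the same minimum for every integer linear function with nonnegative coefficients on $z$. By scaling and continuity, the same holds for real coefficients. Both sets are closed and have recession cone $\{0\}\times\mathbb R^m_+$, so they coincide. Theorem 3.6 then provides the roundings. □

## 4 Conclusions

We characterized when inclusion certificates simplify the simultaneous convexification of all systems drawn from a family of bounded, lower semicontinuous functions. Reduction to closed subdomains is possible exactly when a mixture of product certificates proves it. Individual envelopes give the simultaneous hull exactly when one staircase certificate yields them all, and the envelopes are then piecewise Lovász extensions plus affine functions. On finite domains, ordered roundings characterize exactness of the marginal relaxation and, for finite rational families, tractability of the hull unless P = NP.

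Three questions remain open. Our proofs do not cover functions that take the value $+\infty$, which would model constraints linking the variables. We have not extended Theorem 3.6 to infinite domains, where roundings with infinitely many steps arise. Finally, our arguments prove that staircases exist but do not give an efficient method to find them.

## References

[1] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 175:419–459, 2019.

[2] D. A. Cohen, M. C. Cooper, P. G. Jeavons, and A. A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170:983–1016, 2006.

[3] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8:745–764, 1980.

[4] O. Günlük and J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. *Mathematical Programming*, 124:183–205, 2010.

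[5] T. He and M. Tawarmalani. Tractable relaxations of composite functions. *Mathematics of Operations Research*, 47:1110–1140, 2022.

[6] H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. *Mathematical Programming*, 155:1–55, 2016.

[7] V. Kolmogorov. The power of linear programming for valued CSPs: a constructive characterization. arXiv:1207.7213, 2012.

[8] V. Kolmogorov, J. Thapper, and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing*, 44:1–36, 2015.

[9] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.

[10] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[11] C. A. Meyer and C. A. Floudas. Convex envelopes for edge-concave functions. *Mathematical Programming*, 103:207–224, 2005.

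[12] A. D. Rikun. A convex envelope formula for multilinear functions. *Journal of Global Optimization*, 10:425–437, 1997.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] F. Tardella. Existence and sum decomposition of vertex polyhedral convex envelopes. *Optimization Letters*, 2:363–375, 2008.

[15] M. Tawarmalani. Inclusion certificates and simultaneous convexification of functions. Working paper, Purdue University, 2010.

[16] M. Tawarmalani, J.-P. P. Richard, and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. *Mathematical Programming*, 138:531–577, 2013.

[17] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

[18] Q. Yu and S. Küçükyavuz. Convexification of classes of mixed-integer sets with $L^\natural$-convexity. arXiv:2511.19754, 2025.

[19] H. Zhu, T. He, and M. Tawarmalani. Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458, 2026.
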